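# UNITING CONTROL WITH A SINGLE SWITCH FOR SYSTEMS WITH BRACKET-GENERATING INPUTS

Claude

*Autonomous unpublished manuscript*

*Abstract*—A uniting control needs only one switch if its global feedback brings every trajectory into the domain of the local one. We determine when such a smooth static feedback exists, for smooth control-affine systems with unconstrained inputs whose input fields span a bracket-generating distribution of constant rank. Every trajectory can be brought into a given nonempty bounded open set if and only if some smooth feedback has no equilibrium outside that set and brings every trajectory to a compact set. Without drift, the analogous condition characterizes the existence of a smooth static feedback under which every trajectory converges to a given point, in general without Lyapunov stability. On a compact connected manifold both conditions hold as soon as one input field has no zeros.

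## I. INTRODUCTION

A uniting controller applies one law far from the goal and another near it [2], [3]. Efimov and Fradkov [1] observed that the first law need not stabilize the goal. Under their detectability assumption its trajectories merely visit the domain of the local law, and a supervisor captures them there. In [1] this visiting property is a hypothesis. It is checked for a pendulum, with a null set of initial states excluded. This leaves open which systems have a smooth global law under which *every* trajectory visits a prescribed small set.

If trajectories must also stay near the goal, the obstructions are well known. No smooth static feedback globally stabilizes a point of a compact manifold [5]. For a driftless nonholonomic system of constant rank, none stabilizes a point even locally [4], and there are related obstructions for compact sets [6]. The standard remedies are time-varying feedback [7], discontinuous feedback [8], stabilization of almost all initial states [9], and hybrid feedback [10]–[12]. The closest hybrid result is that of Montgomery and Sanfelice [13]. They stabilize a fully actuated system on any compact connected manifold with two smooth fields, switching near the unwanted critical points of a Morse function.

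We show that, for bracket-generating inputs of constant rank, visiting has only two obstructions: unavoidable equilibria and unavoidable escape to infinity. When these are absent, one smooth static law and one switch to a local stabilizer suffice for all initial states. Without drift, a smooth static law alone can make every trajectory converge to the goal. To our knowledge these results are new for underactuated systems. They include distributions of rank two.

For full actuation there is a classical argument, familiar from the theory of submersions [14]: move the critical points of a function into a small ball by a diffeomorphism. A general distribution has no symmetries, so this argument is unavailable. Our replacement borrows disjoint cross-sections and cancellation by a reversed motion from Wilson's plugs [15]. It also uses curves with controllable linearization, as in Coron [7] and Sontag [16].

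Section II gives a motivating example. Section III contains the main results, and Section IV their applications and limits. The geometric construction is carried out in the Appendix.

## II. MOTIVATING EXAMPLE

The pendulum studied in [1] is

$$\dot x_1=x_2,\qquad \dot x_2=-\omega^2\sin x_1+u\cos x_1. \tag{1}$$

On the line $x_2=0$, the acceleration has opposite signs at $x_1=\pm\pi/2$ for any $u$. Hence every continuous feedback leaves an equilibrium below the horizontal, and some initial state must be excluded.

Topology alone does not force such an exclusion. Consider the attitude kinematics $\dot q=\frac12 q\Omega$, where $q=(q_0,q_1,q_2,q_3)$ is a unit quaternion and the angular velocity $\Omega$ is the input. Put

$$\Omega=2\,\mathrm{Im}(\bar q\,Nq),\qquad Nq=(q_1,q_2,q_3,0). \tag{2}$$

This law is even in $q$, so it is a smooth feedback on $SO(3)$. The closed loop is the classical projective flow

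$$\dot q=Nq-\langle q,Nq\rangle q,\qquad q(t)=\frac{e^{tN}q(0)}{|e^{tN}q(0)|}.$$

The first component of $e^{tN}q(0)$ is a nonzero polynomial in $t$, and the other components are its derivatives. Thus every attitude converges to the identity. The identity is unstable, but one switch to a local stabilizer gives global asymptotic stability.

Now suppose that an actuator fails, so that $\Omega_3=0$. The body remains controllable, but (2) cannot be applied, and the obstructions of both [4] and [5] are present. We shall see that a smooth static law attracting every attitude still exists.

## III. MAIN RESULT

Consider the system

$$\dot x=f(x)+g(x)u=f(x)+\sum_{i=1}^m u_ig_i(x),\qquad x\in M,\quad u\in\mathbb R^m. \tag{3}$$

Here $M$ is a connected complete Riemannian manifold of dimension $n\ge1$ without boundary, and the fields are smooth, meaning $C^\infty$. Feedbacks are static and time-invariant unless stated otherwise. Solutions are maximal forward solutions.

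We write $L_XV$ for the derivative of $V$ along $X$, and $L_gV=(L_{g_1}V,\dots,L_{g_m}V)$. Vectors, fields and curves tangent to $\Delta=\mathrm{span}\{g_1,\dots,g_m\}$ are called *horizontal*. A *cutoff* is a smooth compactly supported function with values in $[0,1]$.

**Definition 1.** *A feedback reaches a set $D$ if every closed-loop solution belongs to $D$ at some time $t\ge0$.* □

In the absence of disturbances, this is the property that Assumptions 1 and 3 of [1] are used to supply. A feedback with ultimately bounded solutions reaches a compact set.

**Assumption 1.** *On a connected open set $G\subset M$, the distribution $\Delta$ has constant rank $r$, and the fields $g_i$ and their iterated Lie brackets span every tangent space.* □

The main case is $G=M$. Since the rank is constant, every smooth horizontal field on $G$ equals $gu$ for some smooth $u$.

**Theorem 1.** *Let Assumption 1 hold, and let $B$ be a nonempty open set with compact closure in $G$. The following are equivalent.*

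*(a) Some smooth feedback $u_0$ reaches a compact subset of $G$ and has no closed-loop equilibrium outside $B$.*

*(b) Some smooth feedback $u_g$ reaches $B$.*

*Under (a) one can take*

$$u_g=u_0-k\chi_0\,(L_gV)^T, \tag{4}$$

*where $k>0$, $\chi_0$ is a cutoff supported in $G$, and $V$ is smooth. This closed loop is forward complete and satisfies $\dot V<0$ outside $B$.*

The proof rests on the following lemma, proved in the Appendix.

**Lemma 1.** *Let Assumption 1 hold with $n\ge3$. Let $O\subset G$ be connected and open, and let $B\subset O$ be nonempty and open. Let $X$ be a smooth horizontal field on $O$ with no zeros outside $B$. Let $V$ be smooth, with $L_XV<0$ outside a compact subset of $O$. Then there are a smooth horizontal field $X'$ with the same zeros and a smooth function $V'$ such that $(X',V')=(X,V)$ outside a compact subset of $O$, and*

$$L_{X'}V'<0\quad\text{on }O\setminus B.$$

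The idea is to let $V$ decrease everywhere except for upward jumps on finitely many small cross-sections. Each cross-section is made of horizontal curves that gather into a thin ribbon ending in $B$. A trajectory crossing a ribbon is carried rapidly along it and back. The round trip has almost no net effect, and the jump can be made at its far end, inside $B$.

*Proof of Theorem 1.* If (b) holds, then (a) holds with $u_0=u_g$ and the compact set $\bar B$.

Assume (a), put $F=f+gu_0$, and let $C\subset G$ be a compact set reached by $u_0$. Lemma A1, applied to a small neighborhood of $C$, gives a smooth $V_0$ with $L_FV_0<0$ outside a compact subset of $G$. We shall change $V_0$ on a compact subset of $G$ to obtain $V$ such that

$$x\notin B,\quad L_gV(x)=0\quad\Longrightarrow\quad L_FV(x)<0. \tag{5}$$

If $n\le2$, then $\Delta=TM$ on $G$. Perturb $V_0$ so that it has finitely many critical points, and move them into $B$ by a diffeomorphism compactly supported in $G$. This gives (5). For $n\ge3$ we obtain (5) in Steps 1 and 2.

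*Step 1: confining the increase to small cylinders.* Every point where $F\ne0$ has a flow box with coordinates $(\theta,y)$ in which $F=\partial_\theta$ and $d\theta|_\Delta\ne0$. Apply Lemma A2 on $G$, using the discs $\{\theta=\mathrm{const}\}\times(\text{ball})$ in such boxes. It gives a function $V_1$ that jumps on finitely many discs with disjoint closures and satisfies $L_FV_1<0$ outside $B$.

Work in disjoint product neighborhoods of these discs. In one of them, write the disc as $\{0\}\times P$ and

$$V_1=V_*(\theta,y)+j(y)\mathbf 1_{\theta>0},$$

where $V_*$ and $j$ are smooth. Choose closed balls with $\mathrm{supp}\,j\subset\Sigma'\subset\mathrm{int}\,\Sigma$ and $\Sigma\subset P$. Choose a cutoff $\chi$ in $P$ equal to 1 on $\Sigma$, and a horizontal field $E$ with $L_E\theta=1$.

Fix a smooth function $\alpha$ equal to 0 on $(-\infty,-\frac12]$ and to 1 on $[\frac12,\infty)$. For $\varepsilon>0$, fix a smooth compactly supported $\psi_\varepsilon$ with

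$$\psi_\varepsilon'=1\ \text{ on }[-1,1],\qquad \psi_\varepsilon'\ge-\varepsilon\ \text{ on }\mathbb R. \tag{6}$$

Replace $V_1$ in this neighborhood by the smooth function

$$V_2=V_*+j(y)\,\alpha(\theta/\delta)-K\delta\,\psi_\varepsilon(\theta/\delta)\chi(y).$$

Let $\Pi=(-\delta,\delta)\times\mathrm{int}\,\Sigma$ and $\Pi'=[-\delta/2,\delta/2]\times\Sigma'$. Outside $\Pi'$ we have $j\alpha'=0$. Therefore

$$L_EV_2=L_EV_*+\alpha L_Ej-K\ \text{ on }\Pi\setminus\Pi',\qquad L_FV_2\le L_FV_1+K\varepsilon\chi\ \text{ outside }\Pi'.$$

Choose $K$ large, then $\varepsilon$ small, then $\delta$ small. Doing this for every disc gives

$$L_{E_i}V_2<0\ \text{ on }\Pi_i\setminus\Pi_i',\qquad L_FV_2<0\ \text{ outside }B\cup\bigcup_i\Pi_i'. \tag{7}$$

Both inequalities have uniform margins on bounded sets.

*Step 2: moving the cylinders into $B$.* Take a connected open set $O_0$ with compact closure in $G$ that contains $B$ and all the $\Pi_i$. By jet transversality, a small compactly supported perturbation of $V_2$ preserves (7) and makes

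$$\mathcal N=\{x\in O_0:\ dV_2(x)|_\Delta=0\}$$

a closed submanifold of $O_0$ of codimension $r\ge2$. Then $O_0\setminus\mathcal N$ is connected and dense in $O_0$. Hence $O=(O_0\setminus\mathcal N)\cup\bigcup_i\Pi_i$ is open and connected, and it meets $B$.

Use a partition of unity to join the fields $E_i$ on $\Pi_i$ with $-g(L_gV_2)^T$ on $O\setminus\bigcup_i\Pi_i'$. On overlaps, both strictly decrease $V_2$. The resulting horizontal field $X$ has no zeros on $O$, and $L_XV_2<0$ outside the compact set $\bigcup_i\Pi_i'$.

Apply Lemma 1 with target $B\cap O$, and extend the new function by $V_2$ to a function $V$ on $M$. Then $L_gV\ne0$ on $O\setminus B$. Outside $O\cup B$ we have $L_FV<0$ by (7). This proves (5).

*Step 3: the feedback, for any $n$.* Take $\chi_0=1$ on a compact subset of $G$ outside which $L_FV<0$. Under (4),

$$\dot V=L_FV-k\chi_0|L_gV|^2.$$

By (5) and compactness, this is negative on $M\setminus B$ for large $k$.

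Every solution returns to the compact set $C\cup\mathrm{supp}\,\chi_0$ arbitrarily late in its interval of existence. Otherwise its final part would be a maximal solution of $F$ avoiding $C$. Thus every solution is forward complete and has an $\omega$-limit point $x_\omega$.

Suppose that a solution avoids $B$. Then $x_\omega\notin B$, and $V(x(t))$ decreases to $V(x_\omega)$. Since $\dot V(x_\omega)<0$, each passage sufficiently near $x_\omega$ lowers $V$ by a fixed amount. This is a contradiction. ∎

Without drift, the target can be shrunk to a point.

**Theorem 2.** *Let Assumption 1 hold, let $f=0$, and let $x^*\in G$. The following are equivalent.*

*(a) Some smooth feedback reaches a compact subset of $G$ and has no equilibrium in $M\setminus\{x^*\}$.*

*(b) Under some smooth feedback, every solution converges to $x^*$.*

*Proof.* Clearly (b) implies (a). Let $X_0$ be the closed-loop field in (a), and take $V_0$ from Lemma A1 as before. Choose coordinate balls $B_k$ shrinking to $x^*$, with compact closures in $G$ and $\bar B_{k+1}\subset B_k$. Put $B_0=G$.

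For $n\ge3$, apply Lemma 1 successively with $(O,B)=(B_{k-1},B_k)$. After step $k$, the closed set $\{L_{X_k}V_k\ge0\}$ lies in $B_k$. It is therefore a compact subset of $B_k$, so the next step is possible. Near each point other than $x^*$, only finitely many changes occur.

We obtain a smooth horizontal field $X$ and a smooth function $V$ on $M\setminus\{x^*\}$ with $L_XV<0$. Outside a compact subset of $G$, $X=X_0$. For $n\le2$ the same conclusion follows by moving the critical points from $B_{k-1}$ into $B_k$ by diffeomorphisms, and joining $-\nabla V$ with $X_0$.

Write $X=gu$. Choose a smooth $\lambda>0$ on $M\setminus\{x^*\}$, equal to 1 outside $B_1$, such that $\lambda u$ extends smoothly by zero at $x^*$. Such a $\lambda$ is obtained by giving sufficiently small weights to a partition of unity on shrinking annuli.

As in Step 3 above, every solution under $\lambda u$ is forward complete and has an $\omega$-limit point. The decrease of $V$ excludes every limit point other than $x^*$. A solution with exactly one $\omega$-limit point converges to it. ∎

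Theorem 2 asserts convergence only. When $r<n$, Lyapunov stability of $x^*$ is then impossible by [4].

On a compact manifold, only a condition on the bundle $\Delta$ remains.

**Corollary 1.** *Let $M$ be compact and let Assumption 1 hold with $G=M$. Suppose that some smooth horizontal field vanishes at most at $x^*$. This holds if some $g_i$ has no zeros, or if $\Delta=TM$.*

*1) If $f=0$, a smooth feedback makes every solution converge to $x^*$.*

*2) For every open $B\ni x^*$ there are a smooth $V$ and $c>0$, independent of $f$, with the following property. Let $u=-k(L_gV)^T$, and let a measurable disturbance $d$ be added to (3), with $|f+d|\le d_m$. If $kc>d_m\max|dV|$, every solution enters $B$ within time*

$$\frac{\max V-\min V}{kc-d_m\max|dV|}. \tag{8}$$

*Proof.* Every feedback reaches the compact set $M$, so 1) follows from Theorem 2. Theorem 1, applied with zero drift, gives $V$ with $|L_gV|^2\ge c>0$ on $M\setminus B$. On this set $\dot V\le-kc+d_m\max|dV|$, which gives (8). ∎

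We now unite $u_g$ with a local law. Let $|x|_{\mathcal A}$ denote the distance to a nonempty compact set $\mathcal A\subset B$.

**Assumption 2.** *There are a continuous, possibly time-varying, feedback $u_l(t,x)$ and $\beta_l\in\mathcal{KL}$ such that all its solutions starting in $\bar B$ satisfy $|x(t)|_{\mathcal A}\le\beta_l(|x(0)|_{\mathcal A},t)$ for $t\ge0$.* □

The supervisor is

$$u=\begin{cases}u_g(x),&t<t_1,\\ u_l(t-t_1,x),&t\ge t_1,\end{cases}\qquad t_1=\inf\{t\ge0:\ x(t)\in\bar B\}. \tag{9}$$

**Theorem 3.** *Let $B$ be bounded and open, and let Assumption 2 hold. Let $u_g$ be a smooth feedback reaching $B$, such as (4). Then (9) switches at most once, and for some $\beta\in\mathcal{KL}$ all solutions satisfy*

$$|x(t)|_{\mathcal A}\le\beta(|x(0)|_{\mathcal A},t),\qquad t\ge0.$$

*Moreover, for every compact set of initial states there are $T,\delta>0$ such that $t_1\le T$ under all additive disturbances and measurement errors bounded by $\delta$.*

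*Proof.* The $u_g$-solution from $x_0$ lies in the open set $B$ at some time $T(x_0)$. Consider perturbed $u_g$-solutions with nearby initial states and sufficiently small errors. By Gronwall's inequality they stay in a compact set until time $T(x_0)$, when both the true and the measured state lie in $B$. A finite subcover proves the last assertion. It also bounds the motion before $t_1$, uniformly on compact sets of initial states.

Assumption 2 now gives uniform boundedness and uniform attractivity. For initial states near $\mathcal A$ we have $t_1=0$, which gives stability. These three properties yield the $\mathcal{KL}$ estimate. ∎

For driftless systems, $u_l$ can be Coron's periodic stabilizer [7]. If practical stabilization is enough, it suffices to set $u=0$ after $t_1$.

## IV. APPLICATION TO MECHANICAL SYSTEMS

*The body with a failed actuator.* For $\Omega_3=0$, the two input fields on $SO(3)$ are independent, and their bracket supplies the third direction. By Corollary 1, a smooth static law makes every attitude converge to the identity. The same holds for any invariant driftless system on a compact connected Lie group whose input fields generate the Lie algebra.

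*The unicycle.* Consider

$$\dot x_1=u_1\cos\varphi,\qquad \dot x_2=u_1\sin\varphi,\qquad \dot\varphi=u_2$$

on $\mathbb R^2\times S^1$. Put $\xi_1=x_1\cos\varphi+x_2\sin\varphi$ and $\xi_2=-x_1\sin\varphi+x_2\cos\varphi$. The feedback $u_1=-\xi_1$, $u_2=1$ has no equilibria. It gives $\dot\xi_1=-\xi_1+\xi_2$ and $\dot\xi_2=-\xi_1$, so it reaches a compact set. By Theorem 2, some smooth static feedback makes every trajectory converge to a prescribed position and heading.

*Force inputs.* Let the configuration manifold $Q$, the distribution $\Delta$ and the point $q^*$ satisfy the hypotheses of Corollary 1. A mechanical system actuated in all directions allowed by the constraint $\Delta$ has the form

$$\dot q=v\in\Delta(q),\qquad \nabla_vv=a(q,v)+u,\qquad u\in\Delta(q), \tag{10}$$

where $\nabla$ is a metric connection on $\Delta$ and $a$ is smooth.

**Corollary 2.** *For every open $B\ni q^*$ and every $\varepsilon>0$, a smooth feedback for (10) reaches $\{q\in B,\ |v|<\varepsilon\}$. If $\Delta=TQ$, two smooth feedbacks and one switch globally asymptotically stabilize $(q^*,0)$.*

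*Proof.* Corollary 1 gives a function $V$ and a horizontal field $X$ with $L_XV\le-c<0$ outside $B$. After scaling, $\max|X|<\varepsilon$. Put $e=v-X(q)$ and $u=-a+\nabla_vX-e$. Then $|e|$ decays exponentially, and $\dot V\le-c+|e|\max|dV|$ outside $B$. Hence $q(t)\in B$ at arbitrarily late times, when also $|v|<\varepsilon$.

If $\Delta=TQ$, cancelling $a$ and adding a proportional-derivative term gives a local stabilizer. Apply Theorem 3 with a sufficiently small target. ∎

By [5], this one switch cannot be removed.

Two examples mark the limits of Theorem 1. First, escape to infinity can be unavoidable. Suppose that a feedback on $\mathbb R^n$ reaches an open ball. Solutions starting on its boundary return within a bounded time and a bounded set, so all solutions eventually remain in one larger ball. On a still larger sphere, the maps $\Phi_t-\mathrm{id}$, where $\Phi_t$ is the flow, show that the field has degree $(-1)^n$ (cf. [20]). For the Brockett integrator $\dot x=(u_1,u_2,x_1u_2-x_2u_1)$, a nonzero velocity is never vertical, so this degree is zero. Thus (a) fails, although $u=(1,0)$ has no equilibria.

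Second, Assumption 1 cannot be replaced by controllability to the target. On the torus, let

$$\dot x_1=\sin x_1+\tfrac12\cos x_2,\qquad \dot x_2=u.$$

Every state can be steered asymptotically to $(\pi,\pi/2)$, by bringing $x_2$ to $\pi/2$ with $x_1\ne0$. The pair $f,g$ is bracket-generating, and $u=1$ has no equilibria.

However, on $x_1=\pm\pi/2$ the velocity points out of the band $|x_1|\le\pi/2$. Fix any smooth feedback and a segment crossing the band. The initial points leaving through the two sides form disjoint nonempty relatively open sets. By connectedness, some solution never leaves the band.

## V. CONCLUSION

For bracket-generating inputs of constant rank, the visiting property assumed in [1] can be created by smooth static feedback exactly when unwanted equilibria and escape to infinity can be avoided together. A local stabilizer then needs only one switch to become global. Without drift, every trajectory can be made to converge with no switch at all.

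These are existence results. The gains are not estimated and the robustness margins may be small. Systems whose controllability depends on brackets with the drift are covered only in the form (10).

## APPENDIX

The first lemma is a simple form of the Lyapunov characterization of recurrence (cf. [17]).

**Lemma A1.** *If every solution of a smooth field $F$ meets an open set $D$, there is a smooth $V_0$ with $L_FV_0<0$ on $M\setminus D$.*

*Proof.* For $x\notin D$, take an embedded orbit segment from $x$ into $D$. Surround it by a flow box $(\theta,y)$ whose final part lies in $D$. Let $j(y)\ge0$ be a cutoff that is positive on this orbit. Choose a compactly supported $a(\theta)$ that has negative derivative at $x$ and increases only in the final part. Then $V_x=a(\theta)j(y)$ satisfies $L_FV_x\le0$ outside $D$, strictly at $x$.

Countably many of the sets $\{L_FV_x<0\}$ cover $M\setminus D$. Sum the corresponding functions with positive weights small enough for convergence in $C^\infty$. ∎

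**Definition A1.** *Consider a flow box $(-\tau,\tau)\times Q$ in which $X=\partial_\theta$. A plate is a smooth graph $\theta=h(y)$ over an open set $P$ with compact closure in $Q$, where $h$ extends continuously to a map $\bar P\to(-\tau,\tau)$.*

*A family of plates is rich if, for every $(\theta_0,y_0)$ and every neighborhood $Q_1$ of $y_0$, there are neighborhoods $J\ni\theta_0$ and $Q_2\ni y_0$ with the following property. For every nonempty open interval $J'\subset J$, finitely many plates of the family have pairwise disjoint closures in $J'\times Q_1$ and projections covering $Q_2$.* □

The discs $\{\theta=\mathrm{const}\}\times(\text{ball})$ form a rich family.

**Lemma A2.** *Let $X$ be a smooth field on an open set $O$, not necessarily horizontal, whose zero set $Z$ lies in an open set $B$. Let $V$ be smooth, with $L_XV<0$ outside a compact set $C\subset O$. Suppose that each point of $C\setminus B$ is the center of a flow box in $O\setminus Z$ carrying a rich family.*

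*Then there are finitely many plates $S_i$ from these families, with disjoint closures, compact sets $S_i'\subset S_i$, and a function $V_1$ such that:*

*1) $V_1=V$ outside a compact subset of $O$, and $V_1$ is smooth outside $\bigcup_iS_i'$;*

*2) near $S_i'$, $V_1$ is a smooth function plus $j_i(y)\mathbf 1_{\theta>h_i(y)}$, where $j_i$ is smooth and supported in the projection of $S_i'$;*

*3) $L_XV_1$, computed off the plates, extends smoothly to $O$ and is negative on $O\setminus B$.*

*Proof.* Cover $C\setminus B$ by the inner parts $[-\tau/2,\tau/2]\times Q'$ of finitely many boxes, with each $Q'$ compact. Treat the boxes one at a time. Let $\Gamma$ be the union of the closures of the plates already chosen. Each of these closures is a graph in its own box, so $\Gamma$ meets every compact orbit segment in a finite set.

For each $y_0\in Q'$ there is therefore a point $(\theta_0,y_0)$ with a product neighborhood avoiding $\Gamma$. Apply richness inside this neighborhood. Take finitely many of the resulting sets $Q_2$ covering $Q'$, and choose pairwise disjoint intervals $J'$ inside their intervals $J$. This gives plates whose closures are disjoint from each other and from $\Gamma$, and whose projections $P_i$ cover $Q'$.

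Choose cutoffs $j_i$ in $P_i$ with $\sum_ij_i>0$ on $Q'$. Choose a smooth nondecreasing $\sigma(\theta)$ equal to 0 near $-\tau$ and to 1 near $\tau$, with $\sigma'>0$ on $[-\tau/2,\tau/2]$. The function

$$j_i(y)\big(\mathbf 1_{\theta>h_i(y)}-\sigma(\theta)\big)$$

has compact support in the box, and its derivative along $X$ off the plate is $-j_i\sigma'$. Add to $V$ a large multiple of the sum of these functions over all boxes. ∎

From now on Assumption 1 holds with $n\ge3$, so $r\ge2$. The next lemma is a version of the existence of nonsingular controls [7], [16]. The descent in its proof is of the kind used in [21].

**Lemma A3.** *Let $X$ be horizontal, with $X(x_0)\ne0$ at $x_0\in G$. Near $x_0$ there are coordinates $(\theta,s,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and a horizontal field $Y$ such that*

$$X=\partial_\theta,\qquad L_Y\theta=0,\qquad L_Ys=1.$$

*Moreover, for a local frame $e_1,\dots,e_r$ of $\Delta$, the fields $\mathrm{ad}_Y^ke_i$, $k\ge0$, span every tangent space.*

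*Proof.* For $\dot x=\sum_iv_i(s)e_i(x)$, let $\mathbf v=(v,\dot v,\ddot v,\dots)$ be the jet of the control, and put

$$\mathcal D=\sum_iv_i\,\mathrm{ad}_{e_i}+\sum_{i,l}v_i^{(l+1)}\frac{\partial}{\partial v_i^{(l)}},\qquad \mathcal E(x,\mathbf v)=\mathrm{span}\{\mathcal D^ke_i:\ k\ge0,\ i\le r\}.$$

We first show that, for any bracket-generating frame, $\mathcal E$ has full rank at some $(x,\mathbf v)$. Near a point of maximal rank, finitely many generators form a basis. Thus $\mathcal E$ is a smooth $\mathcal D$-invariant bundle there, depending on derivatives up to some order $L$.

For a section $W$ depending only on these variables, $\mathcal DW\in\mathcal E$ is affine in $v^{(L+1)}$. Hence $\partial W/\partial v_i^{(L)}\in\mathcal E$, so $\mathcal E$ is locally independent of $v^{(L)}$. Repeating the argument shows that $\mathcal E$ depends only on $x$. Then $\sum_iv_i[e_i,\mathcal E]\subset\mathcal E$ for an open set of $v$. Since $\mathcal E$ contains the $e_i$, it contains all their brackets and has full rank.

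To obtain full rank at $x_0$ itself, suppose that brackets of length at most $\nu$ span at $x_0$. Apply the preceding argument to the left-invariant generators of the free nilpotent group of step $\nu$. It gives a jet $\mathbf v$ for which every formal bracket of length at most $\nu$ is a linear combination of the $\mathcal D^ke_i$, modulo brackets of length greater than $\nu$.

Replacing $\mathbf v$ by $\varepsilon\mathbf v$ multiplies terms of length $l$ by $\varepsilon^{l-1}$. Hence $\mathcal E(x_0,\varepsilon\mathbf v)$ contains each bracket of length at most $\nu$, up to an error $O(\varepsilon)$. It has full rank for small $\varepsilon$. By openness, we may also make $\sum_iv_i(0)e_i(x_0)$ linearly independent of $X(x_0)$.

Let $\gamma(s)$ be a horizontal curve through $x_0$ with this control jet. Take a hypersurface containing $\gamma$ and transverse to $X$, with coordinates $(s,z)$ in which $\gamma(s)=(s,0)$. Let $\theta$ be the flow time of $X$. Put

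$$Y_1=\sum_iv_i(s)e_i,\qquad Y=\frac{Y_1-(L_{Y_1}\theta)X}{L_{Y_1}s}.$$

Then $Y=\dot\gamma$ on $\gamma$. On vector fields along $\gamma$, the operators $\mathrm{ad}_Y$ and $\mathcal D$ differ by a horizontal term. By induction their iterates on the $e_i$ have the same span. This span is full at $x_0$, and hence nearby. ∎

**Lemma A4.** *A flow box from Lemma A3 carries a rich family of plates, called blades, with the following properties.*

*1) A blade is diffeomorphic to $(-\ell,\ell)\times\{|p|<\varrho\}$, where $p\in\mathbb R^{n-2}$ and the first factor is the coordinate $s$, up to a shift. The curves $p=\mathrm{const}$ are horizontal.*

*2) The curve $p=0$, called the axis, is an integral curve of $Y$ at a height $\theta=\eta$.*

*3) As $s\to\ell$, all these curves converge uniformly to one point, called the tip. The closure of the blade is homeomorphic to a cone over a closed ball.*

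*Proof.* The distribution has a frame $\partial_\theta$, $Y=\partial_s+c_2\partial_z$, and $c_i\partial_z$ for $3\le i\le r$. A curve parametrized by $s$ is horizontal exactly when

$$z'=\Psi(s,z,w):=c_2(\theta,s,z)+\sum_{i\ge3}v_ic_i(\theta,s,z),\qquad w=(\theta,v_3,\dots,v_r), \tag{11}$$

for some functions $v_i(s)$. We regard $w$, including the height $\theta$, as the control.

Fix a point of the box, shifted to $(\theta_0,0,0)$, and a neighborhood $Q_1$ of its projection. Let $\bar z(s;\eta,\zeta)$ solve (11) with $w=(\eta,0)$ and $z(0)=\zeta$. Choose $\ell\le1/2$ and a compact interval $J$ around $\theta_0$ so small that these solutions stay in a compact part of $Q_1$ for $|s|\le2\ell$, $|\zeta|\le\ell$ and $\eta\in J$. All constants below are uniform in $\eta$ and $\zeta$.

*Construction of one blade.* Let $\Phi(s)$ be the fundamental matrix of $\Psi_z$ along $\bar z$, and put $H(s)=\Phi(s)^{-1}\Psi_w$. We have $[Y,X]=-(\partial_\theta c_2)\partial_z$, and $\mathrm{ad}_Y$ acts on fields in the $z$-directions as $d/ds-\Psi_z$. Lemma A3 therefore says that the columns of $H,H',\dots,H^{(k_0)}$ span $\mathbb R^{n-2}$, uniformly, for some $k_0$. Taylor's formula gives

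$$\int_s^{s+h}HH^T\ge c\,h^{2k_0+1}I$$

with $c>0$, for subintervals of $[-\ell,\ell]$.

Put $\mu(s)=e^{-1/(\ell-s)}$. On $[s,s+(\ell-s)^2/2]$, this weight is at least $\mu(s)/e$. Hence, decreasing $c$,

$$\mathcal W(s):=\int_s^\ell\mu HH^T\ge c\,\mu(s)(\ell-s)^{4k_0+2}I. \tag{12}$$

For small $p$, solve (11) backward from $z(\ell)=\bar z(\ell)$ with the control

$$w(s)=(\eta,0)-\mu(s)H(s)^Tp.$$

Since $\mu$ decreases, Gronwall's inequality gives $z-\bar z=O(\mu(s)|p|)$ and $\partial_pz=O(\mu(s))$. The coefficients of the variational equation differ from their values at $p=0$ by $O(\mu|p|)$. Thus

$$\partial_pz(s;p)=\Phi(s)\mathcal W(s)+O(\mu(s)^2|p|).$$

By (12), $\mu^2|\mathcal W^{-1}|$ is bounded. Consequently

$$(\Phi\mathcal W)^{-1}\partial_pz=I+O(|p|)\qquad\text{uniformly for }-\ell\le s<\ell. \tag{13}$$

For all sufficiently small $\varrho$, the map $p\mapsto z(s;p)$ is therefore an embedding of $\{|p|\le\varrho\}$ for every such $s$. The lifted curves fill a graph with properties 1)–3).

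*Richness.* By (13) and smooth dependence, there is $K\ge1$, independent of $\varrho$, such that:

- the closed blade lies within $K\varrho$ of its axis, in both $\theta$ and $z$;
- for $|s|\le\ell/2$, its projection contains the ball $|z-\bar z(s)|<\varrho/K$;
- the map $\zeta\mapsto\bar z(s;\eta,\zeta)$ is $K$-bi-Lipschitz, and $|\partial_\eta\bar z|\le K|s|$.

Put $a=1/(2K^2\sqrt n)$, and choose an integer $N_0$ with $N_0a>2K^2$. Take the points $\zeta\in a\varrho\mathbb Z^{n-2}$ with $|\zeta|\le\ell$, and color them by their lattice coordinates modulo $N_0$. The number of colors, $N_1=N_0^{n-2}$, does not depend on $\varrho$.

Given $J'\subset J$, fix $\eta_0\in J'$. For each $\zeta$ of color $i\in\{1,\dots,N_1\}$, construct a blade at height $\eta_i=\eta_0+3K\varrho i$. Closed blades of different colors are separated in $\theta$. Those of the same color are separated in $z$, because their axes are more than $2K\varrho$ apart. For small $\varrho$, all lie in $J'\times Q_1$.

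Let $|s|,|z|<\kappa$, with $\kappa$ small. Then $z=\bar z(s;\eta_0,\zeta')$ for some $|\zeta'|\le\ell/2$. A nearest lattice point $\zeta$, of color $i$, satisfies $|\zeta-\zeta'|\le\varrho/(4K^2)$. Hence

$$|z-\bar z(s;\eta_i,\zeta)|\le\frac{\varrho}{4K}+3K^2N_1\kappa\varrho<\frac{\varrho}{K}$$

if $\kappa<1/(4K^3N_1)$. So the projections cover a neighborhood that is independent of $\varrho$ and $J'$. ∎

**Lemma A5.** *In the setting of Lemma 1, let $S_i$, $S_i'$ and $V_1$ be given by Lemma A2 applied to blades. One can change $X$ on a compact subset of $O\setminus\bigcup_i\bar S_i$, keeping it horizontal, keeping its zeros and keeping $L_XV_1<0$ outside $B$, so that the following holds.*

*There are embedded hypersurfaces $R_i\subset O$, transverse to $X$, with disjoint compact closures. Each $R_i$ contains a neighborhood of $S_i'$ in $S_i$. It carries a compactly supported horizontal tangent field whose time-one map sends $S_i'$ into $B$.*

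*Proof.* We attach an arc to each tip in turn, and then widen the arcs into ribbons. Let $\Gamma$ be the union of all closed blades and of the arcs already attached. Its components are compact and contractible. Alexander duality [19, Ch. VI] gives

$$H_1(O,O\setminus\Gamma;\mathbb Z_2)\cong\check H^{n-1}(\Gamma;\mathbb Z_2)=0.$$

Thus $O\setminus\Gamma$ is connected. It meets $B$, because $\Gamma$ is nowhere dense.

*Step 1: a horizontal curve to $B$.* Continue the axis of the next blade a short distance beyond its tip, to a point $x_1$. This short segment meets $\Gamma$ only at the tip and lies where $X$ is unchanged.

Join $x_1$ to $B$ by an embedded path in $O\setminus\Gamma$. The zero set $Z$ of $X$ is a closed subset of $B$, so the path can be stopped in $B$ before it meets $Z$. Take a small contractible neighborhood $O'$ of the path, with compact closure in $O\setminus(\Gamma\cup Z)$. Near this closure choose a frame of $\Delta$ with $e_1=X$, and with $e_2=Y$ near $x_1$.

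Choose $\varepsilon>0$ so that $L_{X+ae_2}V_1<0$ on $\bar O'\setminus B$ whenever $|a|\le\varepsilon$. The set

$$\mathcal U=\{v\in\mathbb R^r:\ v_2>-\varepsilon|v_1|\}$$

is open and connected, does not contain 0, and has convex hull $\mathbb R^r$. By Chow's theorem, a trajectory of $\dot x=\sum_iv_ie_i$ in $O'$ joins $x_1$ to $B$. Approximate its control by chattering among values in $\mathcal U$, and then smooth it within $\mathcal U$. We obtain a curve $\gamma$ that continues the axis smoothly and ends in $B$.

*Step 2: making the curve embedded.* Divide its parameter interval into $I_0,I_1,\dots$, where $I_0$ corresponds to the initial axis segment. Make the other intervals so short that a coordinate strictly increases along any two consecutive pieces. This persists under uniformly small changes of the control.

Suppose that $\gamma$ is injective on $I_0\cup\dots\cup I_k$, with $k\ge1$. Call a point near the end of piece $k$ *bad* if the solution on $I_{k+1}$ starting there meets $\gamma(I_0\cup\dots\cup I_{k-1})$. The bad points form a closed subset of a smooth image of a two-dimensional set. Since $n\ge3$, they are nowhere dense.

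On a short subinterval of $I_k$, allow all piecewise constant controls in a small ball around a value of $v$. The fields $e_i$ are bracket-generating, so the fixed-time attainable set has nonempty interior [18]. Choose such a control for which the end of piece $k$ is not bad, and smooth it. If the change is small enough, all earlier requirements persist. Induction gives an embedded $\gamma$.

*Step 3: transversality to $X$.* For each $v\in\mathcal U$, the set of $a\in(-\varepsilon,\varepsilon)$ with $v_2>av_1$ is a nonempty open interval. A partition of unity gives a smooth choice of $a$ along $\gamma$, equal to zero near the initial axis segment. Extend it to a function compactly supported in $O'$, with $|a|\le\varepsilon$, and replace $X$ by $X+ae_2$. The new field is nowhere parallel to $\dot\gamma$. It has the same zeros and is unchanged near $\Gamma$.

*Step 4: the ribbon.* After all arcs have been attached, choose disjoint neighborhoods of the compact sets $\bar S_i\cup\gamma_i$. Fix one blade $S$ with arc $\gamma$, and extend $\gamma$ slightly backward along the axis.

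A partition of unity gives a function $\vartheta$ near $\gamma$ that vanishes on $\gamma$, satisfies $L_X\vartheta>0$, and equals $\theta-\eta$ near the tip. Extend $\dot\gamma$ to a horizontal field equal to $Y$ near the tip. Subtract a multiple of $X$ to obtain an extension $\hat Y$ with $L_{\hat Y}\vartheta=0$.

On the projection of the blade, the control in (11) is a smooth function $w(s,z)$. Choose $\varrho'<\varrho$ and $s_1<\ell$ such that $S'\subset\{|p|<\varrho',\ s<s_1\}$. On a very short interval after $s_1$, interpolate smoothly from $w(s,z)$ to the constant $(\eta,0)$. If the interval is short enough, the solutions with $|p|\le\varrho'$ stay in the projection of the blade during the interpolation. Their horizontal lifts lie on a smooth graph and arrive in $\{\vartheta=0\}$. Continue them by the flow of $\hat Y$.

As $s_1\to\ell$, the points where this continuation starts converge to the tip. For $s_1$ close to $\ell$, the continued curves therefore stay uniformly close to the embedded arc $\gamma$ and end in $B$. The curves with $|p|<\varrho'$ form an embedded hypersurface $R$ in the chosen neighborhood. It is transverse to $X$, since its first part is a graph and the rest lies in $\{\vartheta=0\}$.

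Thus $R$ is the product of an interval and a ball, with horizontal interval fibers whose final parts lie in $B$. Cut off the field along these fibers so that the fibers through $S'$ flow toward their final parts and stop there. A large multiple of this field has the required time-one map. ∎

*Proof of Lemma 1.* Apply Lemmas A2–A5. It remains to remove each jump of $V_1$ by a change near the corresponding ribbon $R$. These changes can be made in disjoint neighborhoods.

Let $Y_0$ be the tangent field on $R$ from Lemma A5, and let $\phi^t$ be its flow. Take a relatively compact open part $R'$ of $R$ containing $S'\cup\mathrm{supp}\,Y_0$. The flow of $X$ gives collar coordinates $(\theta,y)\in(-\tau,\tau)\times R'$, in which

$$X=\partial_\theta,\qquad V_1=V_*(\theta,y)+j(y)\mathbf 1_{\theta>0},\qquad \mathrm{supp}\,j\subset S',$$

with $V_*$ and $j$ smooth.

Extend $Y_0$ to a horizontal field on the collar, and subtract a multiple of $X$ so that the extension $Y(\theta,y)$ satisfies $L_Y\theta=0$. We may assume that $Y$ vanishes for $y$ outside a compact set $\Sigma$, with $S'\subset\Sigma\subset R'$.

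Choose a cutoff $b$ in $(-1,1)$ equal to 1 on $[-\frac12,\frac12]$. With $\alpha$ as in the proof of Theorem 1, define

$$X'=X+\delta^{-1}b'(\theta/\delta)\,Y,\qquad \tilde y=\phi^{-b(\theta/\delta)}(y),$$

$$V_2=V_*(\theta,\tilde y)+j(\tilde y)\,\alpha(\theta/\delta).$$

The field $X'$ is horizontal. It has no zeros in the collar, since $L_{X'}\theta=1$. The function $V_2$ is smooth, and $(X',V_2)=(X,V_1)$ outside $\Lambda=[-\delta,\delta]\times\Sigma$.

On $\Lambda$ we have $Y(\theta,y)-Y_0(y)=O(\delta)$. Hence

$$L_{X'}\tilde y=\delta^{-1}b'(\theta/\delta)\,D\phi^{-b(\theta/\delta)}\big(Y(\theta,y)-Y_0(y)\big)=O(1),$$

uniformly in $\delta$. It follows that

$$L_{X'}V_2=\delta^{-1}j(\tilde y)\,\alpha'(\theta/\delta)+O(1). \tag{14}$$

The first term in (14) can be nonzero only where $b(\theta/\delta)=1$ and $\tilde y\in S'$. Such points lie in $[-\delta,\delta]\times\phi^1(S')$, which is contained in $B$ for small $\delta$. Therefore $L_{X'}V_2\le K$ on $\Lambda\setminus B$, with $K>0$ independent of $\delta$.

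Take a cutoff $\chi$ in $R'$ equal to 1 near $\Sigma$, so that $L_{X'}\chi=0$. With $\psi_\varepsilon$ from (6), put

$$V'=V_2-(K+1)\,\delta\,\psi_\varepsilon(\theta/\delta)\,\chi(y).$$

Then $L_{X'}V'\le-1$ on $\Lambda\setminus B$. Outside $\Lambda$,

$$L_{X'}V'\le L_XV_1+(K+1)\varepsilon\chi.$$

Choose $\varepsilon$ so that the right side is negative on the compact set $([-\tau/2,\tau/2]\times\mathrm{supp}\,\chi)\setminus B$. Then choose $\delta$ so small that all changes are supported in $|\theta|<\tau/2$. Doing this for every ribbon gives $L_{X'}V'<0$ on $O\setminus B$. All changes have compact support in $O$, and the zeros of the field are unchanged. ∎
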